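# A Sharp Worst-Case Drift Law for Smoothed Matrix-Polar Momentum Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the smoothed momentum flow that models Muon can move along a set of minimizers. Let $\epsilon$ be the smoothing parameter and $b$ the damping. For a strongly convex $C^3$ loss of linear measurements, we prove convergence to a minimizer within spectral distance $\frac{3}{4b}\log\frac1\epsilon+O(1)$ of the starting point. We construct a least-squares problem that attains this bound up to an additive constant, from a relatively open set of states whose momentum lies in the span of the gradients. On this problem the unsmoothed flow escapes at unit speed, although its loss decays exponentially and its momentum stays well conditioned. A nonquadratic loss in the same class attains the bound from zero initial momentum. If the loss is only required to satisfy a Polyak–Łojasiewicz (PL) inequality, the drift can be made to follow any slowly varying unit vector field to a prescribed accuracy.

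## I. Introduction

An overparameterized model has many minimizers, and the optimizer decides which one is returned. For matrix-valued weights, the Muon optimizer [2] uses updates of the form
$$M_j=\beta M_{j-1}+\nabla f(W_j),\qquad W_{j+1}=W_j-\eta\operatorname{Polar}(M_j),$$
where $\operatorname{Polar}(M)=M(M^\top M)^{-1/2}$. Liu, Chen, Liu, and Xu [1] model this iteration by
$$\dot W=-h_\epsilon(M),\qquad \dot M=a\nabla f(W)-bM,\qquad h_\epsilon(M)=M(M^\top M+\epsilon I)^{-1/2},\tag{1}$$
with $a,b>0$. Replacing $h_\epsilon$ by $\operatorname{Polar}$ gives the *ideal flow*.

For coercive losses, [1, Theorem 2] shows that every limit point of (1) is stationary. The squared speed has integral $O(\epsilon^{-1/2})$ [1, Lemma 3]. Moreover, (1) approximates the ideal flow on finite intervals where $M$ has full rank [1, Proposition 2]. These results do not say where the flow stops, or whether the stopping point stays bounded as $\epsilon\to0$.

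For Euclidean momentum the answer is classical. The heavy-ball flow converges to a minimizer of a convex loss whenever one exists [5]. In linear regression its velocity stays in the span of the data, so it selects the nearest minimizer. Gunasekar et al. [6] discuss this principle and show by example that steepest descent in another norm can miss the minimizer nearest in that norm. We show that (1) can miss it by an amount that diverges as $\epsilon\to0$, and we find the exact worst-case rate.

Several recent papers study related questions for Muon. Mustafi et al. [3] give a Hamiltonian formulation and obtain subsequential limits as the regularization vanishes. Gronich and Vardi [7] study margin maximization in classification. Beneventano et al. [8] analyze a flow constrained to the interpolation set by projection. Parshakova et al. [9] prove nonconvergence of the discrete method on nonsmooth convex functions.

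Motion along a manifold of minimizers is also known to result from finite stepsizes [10] and from label noise [11]. That motion reduces sharpness and disappears, on the time scale of the flow, as the stepsize tends to zero. The drift constructed here has order-one speed in a deterministic continuous-time system, and all minimizers have the same Hessian spectrum.

The proofs draw on established tools. System (1) is conformally Hamiltonian, so its symmetries produce quantities that decay exactly like $e^{-bt}$ [12]; see [13] for conservation laws of momentum methods. We correct the energy by a position–momentum product, as in Hamiltonian descent [4], and confine trajectories by the energy–momentum method [14]. Directed motion obtained by mixing a frequency with its double is familiar from ratchets [15]. Our contribution is a loss for which these tools prevent one momentum coordinate from changing sign.

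The paper makes four contributions.

- First, for strongly convex $C^3$ losses of linear measurements, we bound the length of the trajectory by $\frac3{4b}\log\frac1\epsilon+O(1)$.
- Second, we show that the net displacement can match this bound. This happens for least squares with nonzero initial momentum, and for a nonquadratic loss with zero initial momentum.
- Third, we construct PL losses on which the drift approximately follows a prescribed, slowly varying unit vector field.
- Finally, for the first class of losses, we determine the worst-case displacement when the smoothing parameter decays exponentially.

Section II collects estimates for the feedback law. Sections III and IV give the upper and lower bounds, and Section V treats decaying smoothing. The proofs are in the appendices.

*Notation.* For $m\times n$ matrices, $d=\min\{m,n\}$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The Euclidean norm of a vector is $|\cdot|$. Throughout, $0<\epsilon\le1$ and
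$$\delta=\sqrt\epsilon,\qquad T_\epsilon=\frac3{4b}\log\frac1\epsilon,\qquad\text{so that}\quad e^{-2bT_\epsilon/3}=\delta .$$
Positive constants $c,C$ may change between occurrences. They may depend on the loss, on $a,b$, and on the set of initial states, but never on $\epsilon$ or $t$.

## II. Estimates for the Smoothed Feedback Law

Normalize $\min f=0$. As in [1], define
$$\Phi=\sum_{i=1}^d\Big(\sqrt{\sigma_i(M)^2+\epsilon}-\delta\Big),\qquad D=\langle M,h_\epsilon(M)\rangle,\qquad V=af(W)+\Phi .$$
Then $\nabla_M\Phi=h_\epsilon(M)$, and $\dot V=-bD$ along (1).

**Lemma 1 (Feedback estimates).** For every $M$:

(i) $\Phi\le D\le\min\{2\Phi,\ \Phi+d\delta\}$.

(ii) $\Phi\le\|M\|_*\le\Phi+d\delta$ and $\|M\|_F^2\le\Phi(\Phi+2\delta)$.

(iii) $\|h_\epsilon(M)\|_2\le\min\{1,\sqrt{2\Phi/\delta}\}$ and $\|h_\epsilon(M)\|_F\|M\|_F\le dD$.

See Appendix A-1 for the proof. By (iii), the flow must slow down once its energy falls below $\delta$.

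## III. Upper Bounds on the Drift

### A. Convergence to a Point

**Assumption 1.** The loss $f$ is $C^2$ and $\min f=0$. On each sublevel set, its Hessian is bounded and $2\mu f\le\|\nabla f\|_F^2\le2Lf$ for some $\mu,L>0$.

Coercivity is not required. Solutions of (1) are global because $\|\dot W\|_2\le1$.

**Lemma 2 (Decay uniform in the smoothing).** Under Assumption 1, for $t\ge t_0\ge0$,
$$V(t)\le Ce^{-c(t-t_0)}V(t_0),\qquad \int_{t_0}^\infty\|\dot W\|_2\,dt\le C\Big(1+\log_+\frac{V(t_0)}{\delta}\Big).$$
In particular, $W(t)$ converges to a minimizer $W_\epsilon(\infty)$.

See Appendix A-2 for the proof. Since $\|\dot W\|_F^2\le d\|\dot W\|_2$, Assumption 1 improves the $O(\epsilon^{-1/2})$ bound of [1, Lemma 3] to $O(1+\log\frac1\epsilon)$.

### B. Losses of Linear Measurements

**Assumption 2.** The loss is $f(W)=F(\mathcal BW)$, where $\mathcal B$ is a surjective linear map and $F$ is a strongly convex $C^3$ function with minimum $0$.

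This implies Assumption 1. All gradients lie in $\mathcal N=\operatorname{range}\mathcal B^*$, and the minimizers form an affine space orthogonal to $\mathcal N$.

**Theorem 1 (Upper bound).** Under Assumption 2, every solution of (1) satisfies
$$\|W_\epsilon(\infty)-W_0\|_2\le\int_0^\infty\|\dot W\|_2\,dt\le\frac3{4b}\log\frac1\epsilon+C .$$
The constant is uniform over bounded sets of initial states.

See Appendix A-3 for the proof.

**Remark 1 (Role of momentum).** Consider the direct flow $\dot W=-h_\epsilon(G)$ with $G=\nabla f(W)$. Here
$$-\dot f\ge\frac{\|G\|_F^2}{\sqrt{\|G\|_2^2+\epsilon}}\ge\|G\|_F\|\dot W\|_2\ge\sqrt{2\mu f}\,\|\dot W\|_2 .$$
Its length is therefore at most $\sqrt{2f(W_0)/\mu}$ for every $\epsilon$.

## IV. Lower Bounds on the Drift

### A. A Least-Squares Problem Attaining the Bound

A trajectory can be long simply because it oscillates around a minimizer. The next theorem shows that all but a bounded part of the length can be net displacement.

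**Theorem 2 (Matching lower bound).** For all $a,b>0$, there are a convex quadratic on $\mathbb R^{10\times4}$ satisfying Assumption 2 and a nonempty open subset of $\mathbb R^{10\times4}\times\mathcal N$ with the following properties. Let $(W_0,M_0)$ lie in this subset, and let $w$ be the $(10,4)$ entry of $W$.

(i) The solution of (1) satisfies
$$\Big|\,w_\epsilon(\infty)-w(0)-\frac3{4b}\log\frac1\epsilon\,\Big|\le C .$$

(ii) The ideal flow has a unique global classical solution. Along it, $M(t)$ has bounded condition number, $f(W(t))\le Ce^{-2bt/3}$, and
$$w(t)=w(0)+t\qquad(t\ge0).$$

See Appendix C-1 for the proof.

**Remark 2 (Interpretation of the example).** The rank hypothesis of [1, Proposition 2] holds here on every finite interval. Yet the smoothed and ideal trajectories become arbitrarily far apart for each $\epsilon>0$. Good conditioning of the momentum thus does not extend that approximation to infinite time.

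The condition $M_0\in\mathcal N$ rules out a trivial source of motion. A coordinate that the loss ignores, if given initial momentum, coasts a distance $\frac1{2b}\log\frac1\epsilon+O(1)$. In Theorem 2 the momentum is orthogonal to the set of minimizers at all times, and the flow travels farther than coasting would take it.

### B. Drift Along a Prescribed Vector Field

Theorem 2 is the simplest case of the following construction.

**Assumption 3.** The field $X:\mathbb R^k\to\mathbb R^k$ is smooth, has bounded second derivatives, and satisfies $|X|\equiv1$. Its Jacobian obeys $\|X'\|_2\le\ell$ for some $\ell\in(0,b/3)$.

A smooth unit field with bounded first and second derivatives satisfies this assumption after a dilation of space.

Let $\mathcal E=\mathbb R^{(3k+6)\times3}$. View $\xi\in\mathcal E$ as a stack of $3\times3$ blocks $\xi_1,\dots,\xi_{k+2}$. For $x\in\mathbb R^k$ and $B\in\mathbb R^{3\times3}$, write
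$$x\otimes B=(x_1B,\dots,x_kB,0,0),\qquad \tau(\xi)=(\operatorname{Tr}\xi_1,\dots,\operatorname{Tr}\xi_k).$$
Let $A=e_3e_2^\top-e_2e_3^\top$, and let $\mathcal A$ act on each block by $B\mapsto AB-BA$. This operator is skew-adjoint and has norm at most $2$.

On the space $\mathbb S$ of symmetric $3\times3$ matrices, $-\mathcal A^2$ has eigenvalues $0,1,4$. Its kernel consists of the matrices $\operatorname{diag}(\beta_1,\beta_2,\beta_2)$. Let $\Pi_0$ be the orthogonal projection onto this kernel. For a unit vector $x$ and $\Lambda\ge1$, define
$$H_x=\begin{cases}\Pi_0-\mathcal A^2&\text{on }x\otimes\mathbb S\cong\mathbb S,\\ \Lambda\,\mathrm{Id}&\text{on its orthogonal complement in }\mathcal E.\end{cases}$$
Then $H_x\succeq\mathrm{Id}$, and $H_x$ commutes with $\mathcal A$.

Let $W\in\mathbb R^{(4k+6)\times4}$ have diagonal blocks $Z\in\mathcal E$ and $w\in\mathbb R^{k\times1}$. For $\kappa>0$, the loss is
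$$q(W)=\tfrac12\langle\xi,H_{X(w)}\xi\rangle,\qquad \xi=\mathcal BW:=Z+\kappa\,w\otimes I .\tag{2}$$
Its minimizers form the linear space $\{\xi=0\}$, on which $w$ is a free coordinate.

Assumption 1 holds: $\nabla_Zq=H_{X(w)}\xi$ gives the PL inequality with $\mu=1$, and the upper bounds follow because $\xi$ is bounded on sublevel sets. An orthogonal $k\times k$ matrix $g$ acts on $\mathcal E$ by mixing the first $k$ blocks, and
$$H_{gx}=gH_xg^{-1}.\tag{3}$$
Since $\mathcal B$ commutes with this action, the Hessian $\mathcal B^*H_{X(w)}\mathcal B$ has the same spectrum at every minimizer.

**Theorem 3 (Prescribed drift).** Let $X$ satisfy Assumption 3, let $w_0\in\mathbb R^k$, and let $\gamma\in(0,1)$. There are $\kappa,\Lambda$ and a nonempty set $\mathcal U$ of initial states with $|w(0)-w_0|<\gamma$, open among states with block-diagonal momentum, such that the following holds for $f=q$.

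Every solution of (1) starting in $\mathcal U$ satisfies, for $0\le t\le T_\epsilon-C$,
$$|\dot w-X(w)|\le\gamma,\qquad V\le Ce^{-2bt/3},\qquad ce^{-2bt/3}\le\sigma_{\min}(M)\le\|M\|_2\le Ce^{-2bt/3}.\tag{4}$$
The rest of its path has length bounded independently of $\epsilon$. The ideal flow from each state in $\mathcal U$ has a unique global classical solution, which satisfies (4) for all $t\ge0$.

See Appendix B for the proof. An angular momentum $J$ of the block $\xi$ decays exactly like $e^{-bt}$, while $V$ decays like $e^{-2bt/3}$. Hence $J^2/V^3$ is nearly conserved. A nuclear-norm inequality shows that this ratio can be near its maximum only if the block traces of the momentum align with $\pm X(w)$. These traces determine the direction of $\dot w$.

**Corollary 1 (Circulation).** There are a smooth coercive loss and a bounded classical solution of the ideal flow whose loss decays exponentially and whose weights wind around a circle infinitely often. The momentum of this solution has bounded condition number.

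See Appendix C-2 for the proof.

### C. Zero Initial Momentum

The states in $\mathcal U$ have nonzero momentum. Additional convex terms in the loss can supply it.

**Theorem 4 (Starting from rest).** For all $a,b>0$, there is a loss on $\mathbb R^{11\times5}$ satisfying Assumption 2 such that, for $M_0=0$ and all $W_0$ in a nonempty open set,
$$\Big|\,\|W_\epsilon(\infty)-W_0\|_2-\frac3{4b}\log\frac1\epsilon\,\Big|\le C .$$
The function $F$ is $C^\infty$, has a Lipschitz gradient, and is quadratic near its minimizer. Neither the loss nor the open set depends on $\epsilon$.

See Appendix D for the proof.

**Remark 3 (Scope of the lower bounds).** These are worst-case results. For the layer loss $\frac12\|WA-Y\|_F^2$ of [1], the map $h_\epsilon$ preserves $\mathcal N$, so a trajectory with $M_0=0$ converges to the nearest minimizer in Frobenius norm. Drift requires measurements for which this invariance fails.

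## V. Decaying Smoothing Parameter

The conclusion of [1] suggests varying $\epsilon$ during optimization. The drift limits how fast it may decrease.

**Corollary 2 (Exponential schedules).** Replace $\epsilon$ in (1) by $\epsilon e^{-\lambda t}$, where $\lambda>0$.

(i) If $\lambda<4b/3$ and Assumption 2 holds, then $W(t)$ converges to a minimizer and
$$\|W_\epsilon(\infty)-W_0\|_2\le\frac{\log(1/\epsilon)}{4b/3-\lambda}+C_\lambda .$$
The example of Theorem 2 attains this bound up to an additive constant.

(ii) If $\lambda\ge4b/3$ and $\epsilon$ is small, then in that example $w(t)\ge w(0)+t/2$ for all $t\ge0$.

See Appendix E for the proof.

## VI. Conclusion

On strongly convex $C^3$ losses of linear measurements, the smoothed momentum flow converges to a point, and its worst-case displacement is $\frac3{4b}\log\frac1\epsilon+O(1)$. The smoothing parameter can therefore determine which minimizer is returned, even when the ideal trajectory never changes rank. On PL losses the drift can approximately follow a prescribed, slowly varying field.

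Three questions are not addressed here. We do not show that an exactly quadratic loss attains the constant $3/(4b)$ from $M_0=0$. We do not estimate the drift for typical data. We also make no claim about the discrete algorithm at a fixed stepsize.

## References

[1] J. Liu, S. Chen, J. Liu, and C. Xu, "A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization," arXiv:2608.01911, 2026.

[2] K. Jordan et al., "Muon: An optimizer for hidden layers in neural networks," online note, 2024.

[3] A. Mustafi, S. Mukherjee, and B. K. Sriperumbudur, "Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer," arXiv:2605.23871, 2026.

[4] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042, 2018.

[5] F. Alvarez, "On the minimizing property of a second order dissipative system in Hilbert spaces," *SIAM J. Control Optim.*, vol. 38, 2000.

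[6] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, "Characterizing implicit bias in terms of optimization geometry," *ICML*, 2018.

[7] E. Gronich and G. Vardi, "The implicit bias of Adam and Muon on smooth homogeneous neural networks," arXiv:2602.16340, 2026.

[8] P. Beneventano, M. Abdelmoneum, and T. Poggio, "The spectral dynamics and noise geometry of Muon," arXiv:2606.08388, 2026.

[9] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, "Muon does not converge on convex Lipschitz functions," arXiv:2605.08980, 2026.

[10] S. Arora, Z. Li, and A. Panigrahi, "Understanding gradient descent on the edge of stability in deep learning," *ICML*, 2022.

[11] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *ICLR*, 2022.

[12] R. McLachlan and M. Perlmutter, "Conformal Hamiltonian systems," *J. Geom. Phys.*, vol. 39, 2001.

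[13] S. Marcotte, R. Gribonval, and G. Peyré, "Keep the momentum: Conservation laws beyond Euclidean gradient flows," arXiv:2405.12888, 2024.

[14] J. C. Simo, D. Lewis, and J. E. Marsden, "Stability of relative equilibria. Part I: The reduced energy-momentum method," *Arch. Ration. Mech. Anal.*, vol. 115, 1991.

[15] S. Flach, O. Yevtushenko, and Y. Zolotaryuk, "Directed current due to broken time-space symmetry," *Phys. Rev. Lett.*, vol. 84, 2000.

## Appendix A. Proofs of the Upper Bounds

We write $h=h_\epsilon$ in the appendices.

### 1. Feedback Estimates

For a singular value $\sigma$, put $\varsigma=\sqrt{\sigma^2+\epsilon}$ and $\phi=\varsigma-\delta$. Then
$$\frac{\sigma^2}{\varsigma}=\phi+\frac{\phi\delta}{\varsigma},\qquad \phi\le\sigma\le\phi+\delta,\qquad \sigma^2=\phi(\phi+2\delta),\qquad \frac{\sigma^2}{\varsigma^2}\le\frac{2\phi}{\delta}.$$
Together with $\phi,\delta,\sigma\le\varsigma$, these relations give (i), (ii), and the first part of (iii). Finally,
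$$\|h(M)\|_F\|M\|_F\le d\,\|h(M)\|_2\|M\|_2\le dD.\qquad\blacksquare$$

### 2. Decay Uniform in the Smoothing

Since $V$ decreases, the trajectory stays in a sublevel set that does not depend on $\epsilon$. Lemma 1 gives $\|M\|_F^2\le C\Phi\le CD$. Let $G=\nabla f(W)$, and use the cross term $Q=\langle G,M\rangle$ from [1, Theorem 6]. Then $|Q|\le CV$, and Young's inequality gives
$$\dot Q\ge\frac a2\|G\|_F^2-\frac{b^2}{2a}\|M\|_F^2-C\|h(M)\|_F\|M\|_F\ge a\mu f-CD .$$
For a small fixed $\vartheta>0$, the function $V-\vartheta Q$ lies between $V/2$ and $2V$. Its derivative is at most $-\frac b2D-\vartheta a\mu f\le-cV$. This proves the decay estimate.

By Lemma 1(iii),
$$\|\dot W(t)\|_2\le\min\Big\{1,\ C\sqrt{V(t_0)/\delta}\;e^{-c(t-t_0)/2}\Big\}.$$
Integration gives the length bound. Hence $W(t)$ converges, and its limit is a minimizer because $V\to0$. ∎

### 3. Proof of Theorem 1

We first record an identity. Suppose that functions $S,E$ satisfy $\dot S=2af-bS-D+E$. Using $\dot V=-bD$ and $af=V-\Phi$, the corrected energy $U=V-\frac b3S$ satisfies
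$$\dot U+\frac{2b}3U=\frac{b^2}9S-\frac b3E-\frac{2b}3(D-\Phi).\tag{5}$$
The last term is nonpositive.

Let $\Pi$ be the orthogonal projection onto $\mathcal N$ and let $W^*$ be a minimizer. Put $\xi=\Pi(W-W^*)$ and $S=\langle M,\xi\rangle$. Then (5) holds with
$$E=a\big(\langle\nabla f,\xi\rangle-2f\big)+\langle M-\Pi M,h(M)\rangle .$$
Strong convexity gives $\|\xi\|_F^2\le CV$. By Taylor's theorem, the first term of $E$ is $O(\|\xi\|_F^3)$. Also, $M-\Pi M=e^{-bt}(M_0-\Pi M_0)$. With $\rho=\sqrt{V+\delta}$, Lemma 1 therefore yields
$$|S|\le C\rho V,\qquad |E|\le C\rho V+Ce^{-bt}.$$

Set $\widetilde V=e^{2bt/3}V$. Integrating (5) gives
$$(1-C\rho(t))\,\widetilde V(t)\le C+C\int_0^t\rho\,\widetilde V .\tag{6}$$
By Lemma 2, there are $t_1$ and $\epsilon_0>0$ such that $C\rho(t)\le\frac12$ for $t\ge t_1$ and $\epsilon\le\epsilon_0$. On $[0,t_1]$ we have $\widetilde V\le C$. Moreover,
$$\int_0^{T_\epsilon}\rho\le C+\sqrt\delta\,T_\epsilon\le C .$$
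Gronwall's inequality gives $\widetilde V(T_\epsilon)\le C$, that is, $V(T_\epsilon)\le C\delta$.

The length up to time $T_\epsilon$ is at most $T_\epsilon$, and Lemma 2 bounds the remaining length by $C$. For $\epsilon\ge\epsilon_0$, Lemma 2 alone suffices. ∎

## Appendix B. Proof of Theorem 3

Set $\zeta=\gamma^2/64$ and $\Lambda=96/\zeta$. Choose $\kappa>0$ so small that
$$\tfrac{27}2\big(\tfrac32+\kappa\big)^{-3}>4-\zeta/4 .\tag{7}$$

The gradient of $q$ is block diagonal. Hence $M=\operatorname{diag}(Y,y)$ keeps this form, with $Y\in\mathcal E$ and $y\in\mathbb R^k$, and the off-diagonal blocks of $W$ are constant. Write $H=H_{X(w)}$ and $r=y-\kappa\tau(Y)$. The flow becomes
$$\begin{aligned}\dot w&=-h(y),&\dot\xi&=-h(Y)-\kappa\,h(y)\otimes I,\\ \dot Y&=aH\xi-bY,&\dot r_i&=\tfrac a2\langle\xi,(\partial_{w_i}H)\xi\rangle-br_i .\end{aligned}\tag{8}$$

### 1. Two Angular Momenta

Let $\xi^\flat,Y^\flat$ be the last six rows of $\xi,Y$. Define
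$$J=\langle Y,\mathcal A\xi\rangle,\qquad K=Y^\flat(\xi^\flat)^\top-\xi^\flat(Y^\flat)^\top .$$
We claim that
$$J(t)=e^{-bt}J(0),\qquad K(t)=e^{-bt}K(0).\tag{9}$$

The operator $H\mathcal A$ is skew-adjoint, so $\langle H\xi,\mathcal A\xi\rangle=0$. Also, $\mathcal A(h(y)\otimes I)=0$. The group generated by $\mathcal A$ multiplies $Y$ on both sides by orthogonal matrices and so preserves $\Phi$. Thus $\langle\mathcal AY,h(Y)\rangle=0$. These three facts give $\dot J=-bJ$.

For $K$, use $\dot Y^\flat=a\Lambda\xi^\flat-bY^\flat$ and $\dot\xi^\flat=-Y^\flat(Y^\top Y+\epsilon I)^{-1/2}$. The symmetric terms cancel, leaving $\dot K=-bK$.

### 2. An Energy–Momentum Inequality

Let $N=\|Y\|_*$. For a unit vector $x$, let $Y_x$ be the symmetric part of $(x\otimes I)^\top Y$. Then $x\otimes Y_x$ is the projection of $Y$ onto $x\otimes\mathbb S$, and
$$\|Y_x\|_*\le N,\qquad \operatorname{Tr}Y_x=\langle x,\tau(Y)\rangle .$$
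In particular $|\tau(Y)|\le N$. When $N>0$, define
$$\chi=-\langle X(w),\tau(Y)\rangle/N\in[-1,1].$$

For $B\in\mathbb S$, summing its positive and negative eigenvalues separately gives $\|B\|_F^2\le\frac12\big(\|B\|_*^2+(\operatorname{Tr}B)^2\big)$. The range of $\Pi_0$ contains $I$, so
$$\|B-\Pi_0B\|_F^2\le\|B\|_F^2-\tfrac13(\operatorname{Tr}B)^2\le\tfrac12\|B\|_*^2+\tfrac16(\operatorname{Tr}B)^2 .$$
Take $x=X(w)$. The Cauchy–Schwarz inequality and the definition of $H$ give
$$\begin{aligned}J^2&\le2q\,\langle\mathcal AY,H^{-1}\mathcal AY\rangle\\ &\le2q\Big(\|Y_x-\Pi_0Y_x\|_F^2+\frac4\Lambda N^2\Big)\le\frac{qN^2}3\Big(3+\chi^2+\frac\zeta4\Big).\end{aligned}\tag{10}$$
By the arithmetic–geometric mean inequality, $aqN^2\le\frac4{27}(aq+N)^3$. By Lemma 1, $aq+N\le V+3\delta$. Therefore
$$\frac{81\,aJ^2}{4(V+3\delta)^3}\le3+\chi^2+\frac\zeta4 .\tag{11}$$

### 3. Decay of the Energy

Put $v_0=aq(W_0)+\|M_0\|_*\ge V(0)$ and $v(t)=v_0e^{-2bt/3}$. For $\theta\in(0,1)$, set
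$$\omega=\sqrt{v_0}+|r(0)|/v_0+\theta .$$
Consider an initial time interval on which $\delta\le\theta v$ and $V\le2v$. On it, $\|Y\|_F\|\xi\|_F\le Cv^{3/2}$. The constants in this step do not depend on $\theta$ or on the initial state.

We first bound $r$. Let $\Omega_i=(\partial_iX)X^\top-X(\partial_iX)^\top$. This matrix is skew-symmetric and $\Omega_iX=\partial_iX$. Let it act on $\mathcal E$ by mixing the first $k$ blocks and annihilating the last two. By (3), $\partial_{w_i}H=\Omega_iH-H\Omega_i$. Hence
$$\dot r_i=-a\langle H\xi,\Omega_i\xi\rangle-br_i .$$

Since $h(Y)Y^\top$ is symmetric, $\langle Y,\Omega_ih(Y)\rangle=0$. Since $h(y)$ is parallel to $y$,
$$\kappa\langle Y,\Omega_i(h(y)\otimes I)\rangle=\langle y-r,\Omega_ih(y)\rangle=-\langle r,\Omega_ih(y)\rangle .$$
It follows from (8) that $p_i=r_i+\langle Y,\Omega_i\xi\rangle$ satisfies
$$\dot p_i=-bp_i+\langle r,\Omega_ih(y)\rangle+\langle Y,\dot\Omega_i\xi\rangle .$$

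For a unit vector $z$, we have $\|\sum_iz_i\Omega_i\|_2=|X'z|\le\ell$. The middle terms thus form a vector of norm at most $\ell|r|$. The matrices $\dot\Omega_i$ are bounded, and $|p-r|\le Cv^{3/2}$. Consequently, almost everywhere,
$$\tfrac{d}{dt}|p|\le-(b-\ell)|p|+Cv_0^{3/2}e^{-bt}.$$
Integration gives
$$|r|/v\le C\omega\,e^{-(b/3-\ell)t}.\tag{12}$$

Now take $S=\langle Y,\xi\rangle$. By (8), identity (5) holds with $E=\langle r,h(y)\rangle$. Thus
$$\tfrac d{dt}(U/v)\le C\sqrt v+C|r|/v .$$
Since $\ell<b/3$, the right side has integral at most $C\omega$. Using $|U-V|\le Cv^{3/2}$ at both endpoints, we obtain
$$V+3\delta\le(1+C\omega)v .\tag{13}$$

For small $\omega$, (13) strictly improves the hypothesis $V\le2v$. By continuity, there is therefore $\omega_0>0$ such that, if $\omega<\omega_0$, then
$$V+3\delta\le\Big(1+\frac\zeta{24}\Big)v,\qquad |r|\le\frac{\kappa\sqrt\zeta}{12}\,v\tag{14}$$
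for as long as $\delta\le\theta v$.

### 4. The Initial States

Let $x=X(w_0)$ and $\mathbf n=(1,\sqrt2,0)^\top/\sqrt3$. Then $\Pi_0(\mathbf n\mathbf n^\top)=I/3$. For $\hat Y=-x\otimes\mathbf n\mathbf n^\top$, we have
$$N=1,\qquad\chi=1,\qquad\langle\mathcal A\hat Y,H_x^{-1}\mathcal A\hat Y\rangle=\tfrac23 .$$
Choose $\hat\xi$ proportional to $H_x^{-1}\mathcal A\hat Y$, normalized by $aq=\frac12$, and set $r=0$. This state has $aJ^2=\frac23$ and $v_0=\frac32+\kappa$. By (7),
$$\frac{81\,aJ(0)^2}{4v_0^3}>4-\frac\zeta4,\qquad\chi(0)>0 .\tag{15}$$
Next, replace $\hat Y^\flat$ and $\hat\xi^\flat$ by small nonzero multiples of $\binom I0$ and $\binom0I$. This preserves (15) and makes $K(0)$ invertible.

These properties are unchanged by passing to the scaled state
$$\xi=\alpha\hat\xi,\qquad Y=\alpha^2\hat Y,\qquad y=\kappa\tau(Y),\qquad w=w_0 .\tag{16}$$
For all sufficiently small $\alpha,\theta>0$, this state has $\omega<\omega_0$. Let $\mathcal U$ be a small bounded neighborhood of it on which (15) and $\omega<\omega_0$ hold, and on which $v_0$ and $\sigma_{\min}(K(0))$ are bounded away from zero.

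### 5. Conclusion of the Proof

Start in $\mathcal U$ and suppose $\delta\le\theta v(t)$. This covers all $t\le T_\epsilon-C$.

By (9), the ratio $J^2/v^3$ is constant. By (10), $J^2\le2qN^2\le4vN^2/a$. Together with (15), this gives $N\ge v/6$. Combining (11), (14), and (15),
$$3+\chi^2+\frac\zeta4\ge\Big(4-\frac\zeta4\Big)\Big(1-\frac\zeta8\Big)\ge4-\frac{3\zeta}4 .$$
Hence $\chi^2\ge1-\zeta$. Since $\chi$ is continuous and initially positive, $\chi\ge1-\zeta$.

Because $|\tau(Y)|\le N$, we get $|\tau(Y)/N+X|^2\le2-2\chi\le2\zeta$. The bound on $r$ in (14) then yields
$$\Big|\frac y{\kappa N}+X\Big|\le2\sqrt\zeta .$$
It follows that $|y|\ge\kappa v/12$ and $\big|y/|y|+X\big|\le4\sqrt\zeta=\gamma/2$. Finally,
$$\Big|h(y)-\frac y{|y|}\Big|\le\frac\epsilon{2|y|^2}\le C\epsilon e^{4bt/3}.\tag{17}$$
This is at most $\gamma/2$ for $t\le T_\epsilon-C$, which proves the first estimate in (4).

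It remains to bound $\sigma_{\min}(Y)$. Replace $Y^\flat$ in the definition of $K$ by its best approximation of rank at most two. The resulting $6\times6$ matrix has rank at most four. Therefore
$$\sigma_{\min}(K)\le2\|\xi^\flat\|_2\,\sigma_{\min}(Y^\flat).$$
By (9) and $\|\xi\|_F\le Ce^{-bt/3}$, we obtain $\sigma_{\min}(Y)\ge\sigma_{\min}(Y^\flat)\ge ce^{-2bt/3}$. With the lower bound on $|y|$ and (14), this completes (4).

At the end of this time interval $V\le C\delta$, so Lemma 2 bounds the remaining length.

On any fixed interval $[0,T]$, the solutions with small $\epsilon$ lie in a compact set on which $M$ has full column rank. Near that set, the vector field is smooth in $(W,M,\epsilon)$ up to $\epsilon=0$. The Arzelà–Ascoli theorem and local uniqueness show that these solutions converge in $C^1$ to the unique ideal solution. That solution inherits (4). ∎

## Appendix C. Consequences of Theorem 3

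### 1. Proof of Theorem 2

Take $k=1$, $X\equiv1$, and $\gamma=\frac12$. Then $q$ is a convex quadratic satisfying Assumption 2. The space $\mathcal N$ consists of the block-diagonal momenta with $r=0$. By (16), $\mathcal U$ meets $\mathbb R^{10\times4}\times\mathcal N$ in a nonempty relatively open set.

By (4), $\dot w>0$ for $t\le T_\epsilon-C$. Hence (17) gives
$$1-C\epsilon e^{4bt/3}\le\dot w\le1 .\tag{18}$$
The error term has bounded integral over $[0,T_\epsilon]$, and the rest of the path has bounded length. This proves (i).

For the ideal flow, $\dot w=\pm1$, so (4) forces $\dot w=1$. The other claims in (ii) follow from Theorem 3. ∎

### 2. Proof of Corollary 1

Take $k=3$ with cylindrical coordinates $(\varrho,\varphi,w_3)$. Near the unit circle, consider
$$X_0=e_\varphi-(\varrho-1)e_\varrho-w_3e_3 .$$
Let $\phi$ be a smooth cutoff that equals $1$ within distance $\frac12$ of the circle and vanishes beyond distance $\frac34$. The field $\phi X_0+(1-\phi)e_3$ never vanishes. Normalize it and dilate space so that Assumption 3 holds.

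On the boundary of the inner tube, the inward component of $X$ is $1/\sqrt5$. Inside it, the $e_\varphi$ component is at least $2/\sqrt5$. Apply Theorem 3 with $\gamma=\frac14$ and $w_0$ on the circle. The ideal trajectory stays in the tube, and its angle grows at a rate bounded away from zero.

Since $w$ and $\xi$ are bounded, so is $W$. Adding a smooth nonnegative coercive term that vanishes on a large ball leaves this trajectory unchanged. ∎

## Appendix D. Proof of Theorem 4

Append a $1\times1$ diagonal block $s$, with momentum $\nu$, to the example of Theorem 2. Put $f_0=q+\frac12s^2$ and $R=8/b$. Let $(W^\circ,M^\circ)$ consist of the state (16) together with $(s,\nu)=(R,aR/b)$. Define
$$u(W)=\langle M^\circ,W-W^\circ\rangle=\alpha^2\langle\hat Y,\xi-\alpha\hat\xi\rangle+\frac{aR}b(s-R).$$
Let $\psi$ be smooth and convex, with bounded second derivative, zero on $(-\infty,0]$ and positive elsewhere. For a large integer $j$, the loss will be
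$$f_j=f_0+\psi(ju).$$
It is a smooth, strongly convex function of $(\xi,s)$ with Lipschitz gradient. For small $\alpha$ we have $u<0$ at $(\xi,s)=0$. Thus its minimum is $0$, and it is quadratic near the minimizer.

We show that the added term creates the momentum $M^\circ$, up to a small error, and then remains inactive.

### 1. The Added Term Remains Inactive

Under the flow of $f_0$, the pair $(s,\nu)$ evolves independently of the other blocks. Its ideal trajectory from $(R,aR/b)$ has $s=R-t$ and $0<\nu\le aR/b$ on $[0,R]$. Its energy at time $R$ is therefore at most $aR/b=\frac a2(R/2)^2$.

By continuous dependence, nearby states with small $\epsilon$ satisfy $\dot s\le-\frac12$ on $[0,R]$. Their energy at time $R$ is below $\frac a2(3R/4)^2$, so $|s|\le3R/4$ afterwards.

The first term of $u$ and its time derivative are $O(\alpha^2)$, because $\xi$ and $\dot\xi$ are bounded. Fix $\alpha$ small. There is then a neighborhood $\mathcal U'$ of $(W^\circ,M^\circ)$, among states with block-diagonal momentum, from which $\dot u<0$ on $[0,R]$ and $u<0$ on $[R,\infty)$ for all small $\epsilon$. Shrink $\mathcal U'$ so that the first two blocks of its states lie in $\mathcal U$.

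A trajectory of $f_0$ that starts in $\mathcal U'\cap\{u\le0\}$ stays in $\{u\le0\}$. It is therefore also a trajectory of $f_j$.

### 2. Reaching the Neighborhood from Rest

Choose $x_0>0$ with $a\psi(x_0)=\|M^\circ\|_*$. For large $j$, the set
$$\mathcal O_j=\big\{W_0:\ \|W_0-W^\circ\|_F<j^{-1/2},\ \ |ju(W_0)-x_0|<1/j\big\}$$
is open and nonempty. Take $W_0\in\mathcal O_j$, $M_0=0$, and $\epsilon\le1/j$. Below, $o(1)$ refers to $j\to\infty$. All estimates are uniform in these data and in $0\le t\le2j^{-1/2}$, and $C$ does not depend on $j$.

The speed is bounded, so $W=W^\circ+o(1)$. The momentum is block diagonal and satisfies
$$M=\iota M^\circ+o(1),\qquad\iota(t)=aj\int_0^te^{-b(t-t')}\psi'(ju(t'))\,dt'\ge0 .$$
Since $V(0)\le C$ and $|\dot V|\le2bV$, we have $V(t)=V(0)+o(1)$. By Lemma 1(ii), this means
$$a\psi(ju)+\iota\|M^\circ\|_*=\|M^\circ\|_*+o(1).\tag{19}$$
In particular, $\iota\le1+o(1)$ and $ju\le C$.

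Convexity gives $\psi(x)\le x\psi'(x)$, so $\psi(ju)\le C\psi'(ju)$. The bound on $\iota$ now implies
$$\int_0^{j^{-1/2}}\psi(ju)\,dt\le C/j .$$
Hence $\psi(ju(t_1))=o(1)$ at some $t_1\le j^{-1/2}$, and (19) gives $\iota(t_1)=1+o(1)$.

The function $e^{bt}\iota(t)$ is nondecreasing. Thus $M=M^\circ+o(1)$ throughout $[t_1,2j^{-1/2}]$. On this interval,
$$\dot u=-\langle M^\circ,h(M)\rangle=-\|M^\circ\|_*+o(1).$$
Since $u(t_1)\le C/j$, the state at time $2j^{-1/2}$ lies in $\mathcal U'\cap\{u<0\}$ once $j$ is large.

Fix such a $j$. From that time on, the first two blocks follow the flow of $q$ from a state in $\mathcal U$. Theorem 3 and (18) give $w_\epsilon(\infty)-w(0)\ge T_\epsilon-C$ for small $\epsilon$. Theorem 1 gives the matching upper bound. The remaining values of $\epsilon$ are covered by enlarging $C$. ∎

## Appendix E. Proof of Corollary 2

Now $\delta(t)=\sqrt\epsilon\,e^{-\lambda t/2}$, and constants may depend on $\lambda$. The identities in Appendix A-1 give $-\delta\,\partial_\delta\Phi=D-\Phi$. Hence
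$$\dot V=-bD+\frac\lambda2(D-\Phi),$$
and the last term of (5) becomes $\big(\frac\lambda2-\frac{2b}3\big)(D-\Phi)$.

*Upper bound.* Let $\lambda<4b/3$. Since $D-\Phi\le D/2$, we have $\dot V\le-\frac23bD$. The decay estimate of Lemma 2 therefore holds with the same proof. The last term of (5) is still nonpositive, so (6) holds as well.

The function $\rho$ now decays exponentially, uniformly in $\epsilon$. Gronwall's inequality gives $V\le Ce^{-2bt/3}$ for all $t$. By Lemma 1(iii),
$$\|\dot W\|_2\le\min\big\{1,\ C\epsilon^{-1/4}e^{-(4b/3-\lambda)t/4}\big\}.\tag{20}$$
Integration proves convergence and the upper bound in (i).

*Lower bounds.* The derivations of (9)–(12) do not differentiate the smoothing parameter, so they are unchanged. If $\lambda\le4b/3$, the derivation of (13) is also unchanged. If $\lambda>4b/3$, the new term in (5) adds to $U/v$ at most
$$\Big(\frac\lambda2-\frac{2b}3\Big)\int_0^\infty\frac{4\delta(t)}{v(t)}\,dt=\frac{4\delta(0)}{v_0}\le4\theta .$$
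This bound does not depend on $\lambda$ and is absorbed in (13).

Thus, in the example of Theorem 2,
$$\dot w\ge1-C\epsilon\,e^{(4b/3-\lambda)t}$$
for as long as $\delta(t)\le\theta v(t)$.

If $\lambda<4b/3$, this condition holds until time $\log(1/\epsilon)/(4b/3-\lambda)-C$. The error term has bounded integral up to that time, and (20) bounds the remaining length. This completes (i).

If $\lambda\ge4b/3$ and $\epsilon$ is small, the condition holds for all time and $\dot w\ge\frac12$. This proves (ii). ∎
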